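# Statistical Learning with Nonconvex Distortion Risk Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many i.i.d. samples are needed to minimize a distortion risk measure of a convex Lipschitz loss. This family contains the mean and the conditional value-at-risk (CVaR), as well as nonconvex criteria such as trimmed means and the probability weighting of prospect theory. We prove that every continuous distortion is learnable with a sample size independent of the dimension. Our bound is an explicit function of the distortion, and it is tight up to logarithms for every nonconcave distortion that is differentiable or piecewise linear. It yields a statistical characterization of coherence: a Lipschitz distortion needs $O(\varepsilon^{-2})$ samples if its risk measure is coherent and $\Omega(\varepsilon^{-3})$ samples otherwise. Trimmed means need $\tilde\Theta(\varepsilon^{-4})$. For quasiconvex losses, the same bound holds and is tight for all continuous distortions. In particular, the sample complexity of globally minimizing the CVaR of such losses is $\tilde\Theta(\varepsilon^{-3})$.

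## 1 Introduction

A learner chooses a parameter $w$ from a convex set $K\subseteq\mathbb R^d$ and pays a loss $\ell(w;z)\in[0,1]$. The outcome $z$ follows a distribution $\mathcal D$ that is known only through i.i.d. samples. If the loss is convex and Lipschitz, then $O(\varepsilon^{-2})$ samples suffice to minimize its expectation to accuracy $\varepsilon$, however large $d$ is. Soma and Yoshida (2020) proved that this remains true when the expectation is replaced by CVaR.

Both criteria are *distortion risk measures* (Yaari, 1987). A *distortion* is a continuous nondecreasing function $g\colon[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. The associated risk is
$$R_{\mathcal D}(w)=\int_0^1 g\Big(\Pr_{z\sim\mathcal D}(\ell(w;z)>t)\Big)\,dt .$$
The choice $g(x)=x$ gives the mean, and $g(x)=\min\{x/\alpha,1\}$ gives CVaR at level $\alpha$. The risk measure is convex, or equivalently *coherent* in the sense of Artzner et al. (1999), exactly when $g$ is concave (Denneberg, 1994).

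Many distortions in use are not concave. The trimmed mean, $g(x)=\max\{x-\alpha,0\}/(1-\alpha)$, discards the largest losses and is a standard tool of robust regression (Rousseeuw, 1984). Range value-at-risk averages a middle band of quantiles; Cont et al. (2010) proposed it because CVaR is sensitive to outliers. The inverse-S distortions of Tversky and Kahneman (1992) model human attitudes to risk and have been used as training objectives (Leqi et al., 2019).

For these criteria, the usual proofs of generalization break down. The objective is nonconvex, so the online-to-batch and stability arguments of convex learning do not apply. Uniform convergence requires $\Omega(d)$ samples already for the mean (Feldman, 2016). This leaves two questions. *Which risk measures can be learned independently of the dimension, and how many samples does it cost to give up coherence?*

### 1.1 Our Contribution

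We answer both questions in terms of one quantity. For $0\le p\le q<r\le1$ with $g(r)>g(q)$, let
$$\Phi(p,q,r)=\frac{\min\{r-p,\,1-q\}}{(r-q)^2}\left(\frac{g(r)-g(q)}{g(r)-g(p)}\right)^2,\qquad M_g(\varepsilon)=\sup_{g(r)-g(q)\ge\varepsilon}\Phi(p,q,r).\tag{1}$$
Below, $g$ is fixed, the loss is $G$-Lipschitz, $K$ has diameter $D$, and $GD\le 1$.

- For every distortion, $\tilde O(M_g(\varepsilon)/\varepsilon^2)$ samples suffice for excess risk $O(\varepsilon)$ in any dimension. The algorithm is a polynomial-time postprocessing step. It turns any parameter, even an overfitted one, into a parameter whose true risk is at most the empirical risk of the input plus $O(\varepsilon)$.
- For convex losses, this bound is tight for every nonconcave $g$ that is differentiable on $(0,1)$ or piecewise linear. Tightness is up to logarithms and a constant rescaling of $\varepsilon$.
- Every nonconcave distortion requires $\Omega(\varepsilon^{-3})$ samples. Hence a Lipschitz distortion admits the rate $n^{-1/2}$ if and only if its risk measure is coherent, and no exponent strictly between $1/3$ and $1/2$ occurs.
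- For quasiconvex losses, which include clipped convex losses, the upper bound still holds and is tight for every distortion.

The resulting sample complexities, up to logarithms, are as follows.

| Criterion | Convex loss | Quasiconvex loss |
|---|---|---|
| Mean, CVaR | $\varepsilon^{-2}$ (known) | $\varepsilon^{-3}$ |
| Strictly increasing, nonconcave, piecewise linear $g$ | $\varepsilon^{-3}$ | $\varepsilon^{-3}$ |
| Tversky–Kahneman weighting with exponent $\beta$ | $\varepsilon^{-2-1/\beta}$ | $\varepsilon^{-2-1/\beta}$ |
| Trimmed mean, range value-at-risk | $\varepsilon^{-4}$ | $\varepsilon^{-4}$ |

### 1.2 Related Work

Levy et al. (2020) sharpened the convex CVaR bound of Soma and Yoshida (2020) to $\tilde\Theta(1/(\alpha\varepsilon^2))$. Mehta et al. (2023) gave stochastic algorithms for other concave distortions. These analyses use convexity of the objective.

The closest work on nonconcave distortions is that of Khim et al. (2020), Lee et al. (2020), and Leqi et al. (2022). They prove uniform convergence bounds, which grow with the dimension when applied to general convex Lipschitz losses. Such growth is unavoidable for empirical risk minimization (Shalev-Shwartz et al., 2009; Feldman, 2016; Burla and Livni, 2026). Dimension-free bounds are available under additional linear structure, as in the margin theory of Lauer (2023). For linear losses and Lipschitz $g$, the max-sliced Wasserstein bound of Boedihardjo (2024) gives $O(\varepsilon^{-2})$ samples. Our lower bounds therefore need nonlinear losses. To our knowledge, neither dimension-free learnability nor a rate separation between concave and nonconcave distortions has been published for general convex losses.

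We use several established ideas. Algorithm 1 is the relaxation or perceptron method (Agmon, 1954; Novikoff, 1962), used as a sample compression scheme (Littlestone and Warmuth, 1986; Graepel et al., 2005; David et al., 2016). We combine it with chaining and localization (Dudley, 1967; Bartlett et al., 2005). Carmon et al. (2023) exploited, in stochastic convex optimization, the fact that a bounded nonnegative increment with small mean has small variance. We use this fact at every scale. The penalty function in our lower bounds comes from Feldman (2016).

### 1.3 Organization

Section 2 fixes notation and computes $M_g$ in the main examples. Section 3 gives the algorithm and the lower bounds for convex losses. Section 4 treats quasiconvex losses, and Section 5 lists what remains open. Standard facts and deferred proofs are in the appendices.

## 2 Preliminaries

We write $[x]_+=\max\{x,0\}$, $\|\cdot\|$ for the Euclidean norm, and $\operatorname{proj}_K$ for the projection onto $K$. Throughout, $K$ is compact and convex with diameter at most $D$, each $\ell(\cdot\,;z)\colon K\to[0,1]$ is $G$-Lipschitz, and $B=\max\{1,GD\}$. All selections are assumed measurable.

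For a sample $S=(z_1,\dots,z_n)$, we write $P_S$ for the empirical measure and $R_S$ for the risk under $P_S$. We write $P$ for probability under $\mathcal D$. Under either measure, if $\ell(w;z)\le\ell(w';z)+\gamma$ almost surely with $\gamma\ge0$, then $R(w)\le R(w')+\gamma$. In particular, both risks are $G$-Lipschitz. We fix a minimizer $w^*$ of $R_{\mathcal D}$.

**Definition 2.1.** The *sample complexity* $n_g(\varepsilon)$ is the least $n$ with the following property. For every dimension $d$, set $K$, and convex loss with $GD\le1$, there is a possibly randomized learner that, given $n$ samples from any $\mathcal D$, returns $w\in K$ satisfying $R_{\mathcal D}(w)\le R_{\mathcal D}(w^*)+\varepsilon$ with probability at least $2/3$.

Constants in asymptotic statements about $n_g$ may depend on $g$. A tilde hides factors polylogarithmic in the displayed bound.

### 2.1 The Modulus of a Distortion

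The first factor of $\Phi$ is roughly the number of samples needed to distinguish tail probabilities $q$ and $r$ when a part $p$ of the tail is already accounted for. The second factor, divided by $\varepsilon^2$, will be the order of the dimension of a hard instance. We often use three observations:

- $\Phi(q,q,r)=1/(r-q)$;
- $\Phi(p,q,r)\le1/(r-q)^2$;
- the first factor of $\Phi$ is nonincreasing in $r$.

**Lemma 2.2.** *Let $\varepsilon\in(0,1]$.*

1. *For every distortion, $1/(2\varepsilon)\le M_g(\varepsilon)<\infty$. If $g$ is $L$-Lipschitz, then $M_g(\varepsilon)\le L^2/\varepsilon^2$.*
2. *If $g$ is $L$-Lipschitz and has slope at least $a>0$ until it reaches the value $1$, then $M_g(\varepsilon)\le L^3/(a^2\varepsilon)$. For CVaR this gives $M_g(\varepsilon)\le1/(\alpha\varepsilon)$.*
3. *If $g'(x)=\Theta(\min\{x,1-x\}^{\beta-1})$ on $(0,1)$ for some $\beta\in(0,1)$, then $M_g(\varepsilon)=\Theta(\varepsilon^{-1/\beta})$.*

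The proof is in Appendix B.1.

## 3 Convex Loss

In this section, $\ell(\cdot\,;z)$ is convex for every $z$. We prove the upper bound in Section 3.1 and the lower bounds in Section 3.2, and combine them in Section 3.3.

### 3.1 Upper Bound

#### 3.1.1 Multiscale Refitting

Fix a point $w^\circ\in K$ and subgradients $\nabla\ell(w;z)$ of norm at most $G$, independently of the sample. Define the step
$$T_\gamma(w,z)=\operatorname{proj}_K\big(w-\gamma G^{-2}\nabla\ell(w;z)\big).$$
The basic subroutine starts from $w^\circ$ and takes such steps until it does almost as well as a given target on every example.

> **Algorithm 1** $\mathrm{Refit}(\bar w,\gamma)$
> 1. Set $w\leftarrow w^\circ$.
> 2. **while** some $i$ satisfies $\ell(w;z_i)>\ell(\bar w;z_i)+\gamma$ **do** $w\leftarrow T_\gamma(w,z_i)$.
> 3. **return** $w$.

**Lemma 3.1.** *Algorithm 1 stops after at most $(GD/\gamma)^2$ steps.*

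*Proof.* When a step is taken, convexity gives $\langle\nabla\ell(w;z_i),w-\bar w\rangle>\gamma$. Since projection is nonexpansive,
$$\|T_\gamma(w,z_i)-\bar w\|^2\le\|w-\bar w\|^2-\gamma^2/G^2.\tag{2}$$
The initial squared distance is at most $D^2$. ∎

Our algorithm refits repeatedly, doubling the tolerance each time, and keeps the best result.

> **Algorithm 2** Multiscale Refitting
>
> **Require:** a sample $S$, an accuracy $\varepsilon\in(0,1/2]$, and a point $\bar w\in K$.
> 1. Set $J\leftarrow\lceil\log_2(1/\varepsilon)\rceil$, $\gamma\leftarrow2^{-J}$, $\gamma_j\leftarrow2^j\gamma$, and $w_{-1}\leftarrow\bar w$.
> 2. **for** $j=0,\dots,J$ **do** $w_j\leftarrow\mathrm{Refit}(w_{j-1},\gamma_j)$.
> 3. **return** $\hat w=w_k$, where $k\in\operatorname{argmin}_{0\le j\le J}R_S(w_j)$.

**Theorem 3.2.** *There is a universal constant $C$ such that the following holds. Let $g$ be any distortion, let $\varepsilon,\delta\in(0,1/2]$, and suppose that*
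$$n\ge C\,\frac{B^2M_g(\varepsilon)}{\varepsilon^2}\,\log^2\frac1\varepsilon\,\log\frac n\delta .$$
*Then, with probability at least $1-\delta$, simultaneously for all inputs $\bar w\in K$, the output of Algorithm 2 satisfies*
$$R_{\mathcal D}(\hat w)\le R_S(\bar w)+4\varepsilon
\qquad\text{and}\qquad
R_{\mathcal D}(\hat w)-R_{\mathcal D}(w^*)\le R_S(\bar w)-\min_{K}R_S+6\varepsilon .$$

Taking $\bar w$ to minimize $R_S$ gives $n_g(6\varepsilon)=\tilde O(M_g(\varepsilon)/\varepsilon^2)$.

Algorithm 2 uses $O(B^2/\varepsilon^2)$ subgradient steps and $O(nB^2/\varepsilon^2)$ loss evaluations. Finding a good input $\bar w$ is a nonconvex problem, and the theorem allows any heuristic for it. By Lemma 3.1, an $\varepsilon$-minimizer of $R_S$ can always be found among $n^{O(B^2/\varepsilon^2)}$ step sequences, a number independent of $d$.

#### 3.1.2 Generalization Analysis

The point $w_j$ is described by about $\gamma_j^{-2}$ examples, so the fine scales are the ones that can overfit. However, the selected point is empirically no worse than every coarser point, while each coarser point is nearly as good on every example. This leaves little room for the fine scales to differ from the coarse ones, and $M_g$ measures how much.

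Let $\bar\ell$ be $\ell$ rounded up to a multiple of $\gamma$. Let $W_j$ be the set of points reachable from $w^\circ$ by at most $B^2/\gamma_j^2$ steps $T_{\gamma_j}(\cdot,z_i)$. Thus $w_j\in W_j$ for every input. Let $\mathcal E_j$ consist of the sets
$$\{z:\bar\ell(w;z)>t\}\quad\text{and, if }j<J,\quad\{z:\bar\ell(w;z)>t,\ \bar\ell(w';z)\le t'\},$$
where $w\in W_j$, $w'\in W_{j+1}$, and $t,t'\in\mathbb R$. We also include the sets $\{z:\bar\ell(w^*;z)>t\}$ in $\mathcal E_J$.

We measure deviations by the metric
$$\mathsf h(a,b)=\max\big\{|\sqrt a-\sqrt b|,\ |\sqrt{1-a}-\sqrt{1-b}|\big\}.$$
If $\mathsf h(a,b)\le x$, then
$$b-a\le2x\sqrt a+x^2\qquad\text{and}\qquad b-a\le2x\sqrt{\min\{b,1-a\}}.\tag{3}$$
The next lemma is a compression bound, proved in Appendix B.2.

**Lemma 3.3.** *Let $n\ge4/\varepsilon$ and $\eta=C_0B\sqrt{\log(n/\delta)/n}$, where $C_0$ is a sufficiently large universal constant. With probability at least $1-\delta$, we have $\mathsf h(P_S(E),P(E))\le\eta/\gamma_j$ for all $j$ and all $E\in\mathcal E_j$.*

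From now on we work on this event. Let $k$ be the index selected by the algorithm, and fix $t\in[0,1)$. For $k\le j\le J$, define
$$A_j=\{z:\bar\ell(w_j;z)>t+2\gamma_j-2\gamma_k\},\qquad A_{J+1}=\emptyset,$$
and put
$$q=P_S(A_k),\qquad r=P(A_k),\qquad p_j=P_S(A_{j+1}).$$
Since $\gamma_{j+1}$ is a multiple of $\gamma$, the stopping rule gives $\bar\ell(w_{j+1};z_i)\le\bar\ell(w_j;z_i)+\gamma_{j+1}$ for all $i$. The thresholds of $A_j$ and $A_{j+1}$ differ by exactly $\gamma_{j+1}$. Hence every example in $A_{j+1}$ also lies in $A_j$, and $q\ge p_k\ge\dots\ge p_J=0$.

**Lemma 3.4.** *We have*
$$r-q\le\sum_{j=k}^J\left(\frac{3\eta}{\gamma_j}\sqrt{\min\{q-p_j,\,1-q\}}+\frac{\eta^2}{\gamma_j^2}\right).$$

*Proof.* Let $i$ be the least index in $\{k,\dots,J\}$ with $q-p_i>1-q$, and let $i=J+1$ if there is none. The sets $A_j\setminus A_{j+1}$ for $k\le j<i$, together with $A_i$, cover $A_k$. Their empirical masses sum to exactly $q$, because the $A_j$ are nested on the sample. So $r-q$ is at most the sum of $P-P_S$ over these sets.

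For $j<i$, the set $A_j\setminus A_{j+1}$ belongs to $\mathcal E_j$ and has empirical mass at most $q-p_j\le1-q$. By the first inequality in (3), its contribution is at most the $j$-th summand.

If $i\le J$, then $A_i\in\mathcal E_i$, and minimality of $i$ gives $q-P_S(A_i)\le1-q$. Thus $1-P_S(A_i)\le2(1-q)$. By the second inequality in (3), $A_i$ contributes at most $3(\eta/\gamma_i)\sqrt{1-q}$, which is at most the $i$-th summand. ∎

**Lemma 3.5.** *Let $\Delta_j(t)=g(q)-g(p_j)\ge0$. Then $\int_0^1\Delta_j(t)\,dt\le4\gamma_j$ for $k\le j\le J$.*

*Proof.* The case $j=J$ is trivial because $\gamma_J=1$. For $j<J$, rounding and shifting give
$$\int_0^1g(q)\,dt\le R_S(w_k)+\gamma,\qquad\int_0^1g(p_j)\,dt\ge R_S(w_{j+1})-(4\gamma_j-2\gamma_k).$$
The choice of $k$ ensures $R_S(w_k)\le R_S(w_{j+1})$. Subtracting proves the claim. ∎

*Proof of Theorem 3.2.* Write $M=M_g(\varepsilon)$ and $\zeta=\eta\sqrt M$. For large $C$, the assumption on $n$ implies $n\ge4/\varepsilon$ and
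$$\zeta\le\frac{\gamma}{24(J+1)}.$$

Fix $t$, and suppose that $e:=g(r)-g(q)\ge\varepsilon$. Then $r>q$, and the inequalities $\Phi(p_j,q,r)\le M$ and $\Phi(q,q,r)\le M$ give
$$\sqrt{\min\{q-p_j,1-q\}}\le\sqrt M\,(r-q)\Big(1+\frac{\Delta_j}{e}\Big),\qquad1\le M(r-q).$$
Substitute these into Lemma 3.4 and divide by $r-q$ to obtain
$$1\le\sum_{j=k}^J\left(\frac{3\zeta}{\gamma_j}\Big(1+\frac{\Delta_j}e\Big)+\frac{\zeta^2}{\gamma_j^2}\right)\le\frac12+\frac{3\zeta}e\sum_{j=k}^J\frac{\Delta_j}{\gamma_j}.$$
Therefore, for every $t$, whether or not $e\ge\varepsilon$,
$$g(r)-g(q)\le\varepsilon+6\zeta\sum_{j=k}^J\frac{\Delta_j(t)}{\gamma_j}.$$
By Lemma 3.5, the right-hand side integrates to at most $\varepsilon+24\zeta(J+1)\le\varepsilon+\gamma$. Using $\gamma\le\varepsilon$ and $R_S(w_k)\le R_S(w_0)\le R_S(\bar w)+\gamma$, we get
$$R_{\mathcal D}(w_k)\le\int_0^1g(r)\,dt\le R_S(w_k)+\varepsilon+2\gamma\le R_S(\bar w)+4\varepsilon .$$
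This is the first claim.

For the second claim, it suffices to show $R_S(w^*)\le R_{\mathcal D}(w^*)+2\varepsilon$. Let $q'$ and $r'$ be the true and empirical masses, respectively, of $\{\bar\ell(w^*;z)>t\}$. If $e':=g(r')-g(q')\ge\varepsilon$, then (3) and $\Phi(0,q',r')\le M$ give
$$r'-q'\le2\eta\sqrt{\min\{r',1-q'\}}\le2\zeta(r'-q')/e'.$$
This forces $e'\le2\zeta<\varepsilon$, a contradiction. So $e'<\varepsilon$ for all $t$, and integrating gives $R_S(w^*)\le R_{\mathcal D}(w^*)+\gamma+\varepsilon$. ∎

### 3.2 Lower Bounds

#### 3.2.1 General Framework

Our hard instances hide one word of a large code and force the learner to identify it. Let $d\ge24$ and $\sigma=d^{-1/2}$. Let $V\subseteq\{\pm\sigma\}^d$ be a maximal set with $\langle v,v'\rangle\le1/2$ for all distinct $v,v'\in V$. By Hoeffding's inequality, each $v$ has inner product above $1/2$ with at most a fraction $\exp(-d/8)$ of the cube. Hence $\log|V|\ge d/8$.

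We take $K=\operatorname{conv}(V)$ and $D=2$. All our losses will be $1/2$-Lipschitz. Following Feldman (2016), for $A\subseteq V$ we define
$$\pi_A(w)=\max_{v\in A}\,[2\langle v,w\rangle-1]_+,\qquad\pi_\emptyset=0 .$$
This function is convex and $2$-Lipschitz, takes values in $[0,1]$ on $K$, and satisfies $\pi_A(v)=\mathbf 1\{v\in A\}$ for $v\in V$.

For each $w\in K$, fix a convex combination $w=\sum_v\lambda_vv$. Let $v(w)$ be a codeword of largest weight, and let $\kappa(w)=1-\lambda_{v(w)}$.

**Lemma 3.6.** *Let $w\in K$ and $\kappa=\kappa(w)$.*

1. *If $v(w)\in A$, then $\pi_A(w)\ge1-4\kappa$.*
2. *At least $d/16$ coordinates satisfy $|w_i|\le\sigma(1-\kappa/8)$.*

*Proof.* The first claim follows from $\langle v(w),w\rangle\ge1-2\kappa$.

For the second, assume $\kappa>0$ and let $a_i=1-w_i^2/\sigma^2$. This is the variance of $v_i/\sigma$ when $v$ is drawn from $\lambda$, so $0\le a_i\le4\kappa$. Moreover,
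$$\frac1d\sum_ia_i=1-\|w\|^2=\sum_{v\ne v'}\lambda_v\lambda_{v'}(1-\langle v,v'\rangle)\ge\frac12\Big(1-\sum_v\lambda_v^2\Big)\ge\frac\kappa2 .$$
Hence $a_i\ge\kappa/4$ for at least $d/16$ coordinates. For these, $|w_i|\le\sigma\sqrt{1-\kappa/4}\le\sigma(1-\kappa/8)$. ∎

**Lemma 3.7.** *Let $\mathcal D_0$ and $(\mathcal D_\theta)_{\theta\in V}$ be distributions with $n\,\mathrm{KL}(\mathcal D_\theta\|\mathcal D_0)\le d/32$ for all $\theta$. For every learner using $n$ samples, there is a $\theta$ such that its output $w$ satisfies $v(w)=\theta$ with probability less than $1/2$ under $\mathcal D_\theta$.*

*Proof.* By Fano's inequality (Lemma A.2), the average success probability is at most $(d/32+\log2)/(d/8)<1/2$. ∎

Finally, we need to place parts of an instance at chosen quantiles. Let $u$ be uniform on $(0,1]$. Cut $(0,1]$ into at most five consecutive intervals $(a_j,a_{j+1}]$, $j=1,2,\dots$, and let $b(u)=1-j/5$ on the $j$-th interval. For any random variable $Y\in[0,1/5]$, the risk of $b(u)+Y$ is
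$$\text{const}+\sum_j\int_0^{1/5}g\Big(a_j+\Pr\big(u\in(a_j,a_{j+1}],\,Y>t\big)\Big)\,dt .\tag{4}$$
Indeed, for $t\in[0,1/5)$, the threshold $1-j/5+t$ is always exceeded on the intervals before the $j$-th and never on those after it.

#### 3.2.2 Nonconcave Distortions

For $x\in(0,1)$, let $\psi(y)=g(x+y)+g(x-y)$. We call $H=(x-h,x+h]\subseteq(0,1]$ a *dent* of $g$ if $\psi(y)>\psi(0)$ for all $y\in(0,h]$. Its *depth* is
$$\nu=\min_{h/16\le y\le h}\psi(y)-\psi(0)\in(0,1].$$

If $g$ is not concave on an interval, then some interior point of that interval is the center of arbitrarily short dents. To see this, take a chord that lies strictly above $g$ somewhere, and let $x$ be the leftmost minimizer of $g$ minus the chord.

A dent rewards symmetric noise in the loss. We use it to push the learner toward the vertices of $K$, where it can no longer avoid the penalty $\pi_A$ by averaging codewords.

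**Lemma 3.8.** *Let $H$ be a dent of depth $\nu$. Let $p\le q<r$ satisfy $g(r)-g(q)\ge\varepsilon$, and let $m=\min\{2(r-p),1-p\}$. If $I=(p,p+m]$ is disjoint from $H$, then*
$$n_g\Big(\frac{\nu\varepsilon}{2000}\Big)\ge\max\left\{\frac{\Phi(p,q,r)}{6\Lambda\varepsilon^2},\ \frac1{4m}\right\},\qquad\text{where }\Lambda=1+\log\frac{1-q}{1-r}\in[1,\infty].$$

*Proof.* Write $e=g(r)-g(q)$ and $\Delta=g(r)-g(p)$, and set
$$d=\Big\lceil24\Big(\frac e{\varepsilon\Delta}\Big)^2\Big\rceil,\qquad\rho=\frac{\nu\sigma}{320\Delta}.$$
Since $e/(\varepsilon\Delta)\ge1$, we have $d\ge24$ and $\varepsilon\Delta/(5e)\le\sigma\le\Delta$. In particular, $\rho\le1/320$.

**The instance.** An outcome is $z=(u,i,s,A)$. The variables $u\in(0,1]$, $i\in\{1,\dots,d\}$, and $s\in\{\pm1\}$ are independent and uniform. If $u\notin I$, then $A=\emptyset$. If $u\in I$, then under $\mathcal D_0$ each codeword belongs to $A$ independently with probability $(r-p)/m$. The distribution $\mathcal D_\theta$ is the same, except that this probability is $(q-p)/m$ for the codeword $\theta$.

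Cut $(0,1]$ at the endpoints of $I$ and $H$, and define
$$\ell(w;z)=b(u)+\mathbf 1\{u\in I\}\,\rho\,\pi_A(w)+\mathbf 1\{u\in H\}\,\frac{\sigma+sw_i}{10}.\tag{5}$$
This loss is convex, $1/2$-Lipschitz, and $[0,1]$-valued. Only the terms of (4) for $H$ and $I$ depend on $w$.

**The term for $H$.** Let $F_w(y)$ be the fraction of coordinates with $|w_i|\le y$. For almost every $y>0$, we have $\Pr(sw_i>\pm y)=(1\mp F_w(y))/2$. So this term equals a constant plus
$$\frac1{10}\int_0^\sigma\psi\big(hF_w(y)\big)\,dy .\tag{6}$$
At a codeword, $F_w=0$ on $[0,\sigma)$. In general, Lemma 3.6 gives $F_w\ge1/16$ on $[\sigma(1-\kappa/8),\sigma]$, where $\kappa=\kappa(w)$. Thus (6) exceeds its value at $\theta$ by at least $\nu\sigma\kappa/80$.

**The term for $I$.** Subtract the constant $g(p)/5$. At $\theta$, what remains is $\rho(g(q)-g(p))=\rho(\Delta-e)$. If $v(w)\ne\theta$, then $v(w)\in A$ with probability $r-p$. By Lemma 3.6, what remains is then at least $\rho(1-4\kappa)\Delta$.

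Adding the two terms, every $w$ with $v(w)\ne\theta$ satisfies
$$R_{\mathcal D_\theta}(w)-R_{\mathcal D_\theta}(\theta)\ge\rho e+\kappa\Big(\frac{\nu\sigma}{80}-4\rho\Delta\Big)=\rho e\ge\frac{\nu\varepsilon}{1600}.$$
A successful learner must therefore output $w$ with $v(w)=\theta$.

**Information.** We claim that
$$\mathrm{KL}(\mathcal D_\theta\|\mathcal D_0)=m\,\mathrm{kl}\Big(\frac{q-p}m\,\Big\|\,\frac{r-p}m\Big)\le\frac{4\Lambda(r-q)^2}{\min\{r-p,1-q\}},$$
where $\mathrm{kl}$ is the binary relative entropy. There are three cases.

- If $m=2(r-p)$, Lemma A.1 bounds the divergence by $2(r-q)^2/(r-p)$.
- If $m=1-p$ and $r-q\le(1-q)/2$, then $(r-p)/m\ge1/2$. Lemma A.1 gives the bound $2(r-q)^2/(1-r)\le4(r-q)^2/(1-q)$.
- If $m=1-p$ and $r-q>(1-q)/2$, dropping the nonpositive term of $\mathrm{kl}$ gives the bound $(1-q)\log\frac{1-q}{1-r}\le4\Lambda(r-q)^2/(1-q)$.

Hence $n\le\Phi(p,q,r)/(6\Lambda\varepsilon^2)$ implies $n\,\mathrm{KL}(\mathcal D_\theta\|\mathcal D_0)\le d/36$, and Lemma 3.7 gives the first bound.

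If $n\le1/(4m)$, then with probability at least $3/4$ no example has $u\in I$. Conditioned on this event, the law of the sample does not depend on $\theta$. The average success probability is therefore at most $1/4+1/|V|<1/2$, which gives the second bound. ∎

**Theorem 3.9.** *Let $g$ be a distortion.*

1. *If $g$ is not concave, then $n_g(\varepsilon)=\Omega(\varepsilon^{-3})$.*
2. *Suppose that, for some $x_0$, $g$ is concave on neither $[0,x_0]$ nor $[x_0,1]$. Then there is $c>0$ such that, for all $\varepsilon<c$,*
$$n_g(c\varepsilon)\ge\frac{c\,M_g(\varepsilon)}{\varepsilon^2\log(1/\varepsilon)}.$$

The second hypothesis holds for every nonconcave $g$ that is differentiable on $(0,1)$. Indeed, $g'(a)<g'(a')$ for some $a<a'$, and Darboux's theorem gives $x_0\in(a,a')$ with $g'(a)<g'(x_0)<g'(a')$.

*Proof.* (1) Choose a dent $H$ so short that $g$ increases by less than $1$ across it. By continuity, there is a closed interval, at positive distance from both $H$ and the point $1$, across which $g$ increases by some $c_0>0$. Divide it into $\lfloor c_0/\varepsilon\rfloor$ pieces, each with increase at least $\varepsilon$. The shortest piece $[q,r]$ has length at most $2\varepsilon/c_0$.

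Take $p=q$. For small $\varepsilon$, the interval $I$ misses $H$ and $\Lambda\le2$. Lemma 3.8 gives $n_g(\nu\varepsilon/2000)\ge c_0/(24\varepsilon^3)$.

(2) There are two dents at some distance $c_1>0$ from each other. Let $\nu$ be the smaller of their depths, and write $M=M_g(\varepsilon)$. Choose a triple with $g(r)-g(q)\ge\varepsilon$ and $\Phi(p,q,r)\ge M/2$. By Lemma 2.2, $(r-q)^2\le2/M\le4\varepsilon$, so $r-q\le c_1/4$ for small $\varepsilon$.

Replace $p$ by $\max\{p,r-c_1/4\}$. This multiplies the first factor of $\Phi$ by at least $c_1/4$ and does not decrease the second, so now $\Phi(p,q,r)\ge c_1M/8$. For any triple inside $[p,r]$, the interval $I$ has length at most $c_1/2$ and misses one of the two dents.

Choose $r'\in(q,r)$ with $g(r')=(g(q)+g(r))/2$. We apply Lemma 3.8 with $\varepsilon/2$ in place of $\varepsilon$.

*Case 1: $1-r'\ge\varepsilon^2(1-q)$.* The triple $(p,q,r')$ has $\Phi(p,q,r')\ge\Phi(p,q,r)/4$ and $\Lambda\le1+2\log(1/\varepsilon)$. The first bound of the lemma proves the claim.

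*Case 2: $1-r'<\varepsilon^2(1-q)$.* Here $r-q\ge(1-q)/2$, so $\Phi(p,q,r)\le4/(1-q)$. The second bound of the lemma, for the triple $(r',r',r)$, gives
$$n_g\Big(\frac{\nu\varepsilon}{4000}\Big)\ge\frac1{4(1-r')}>\frac1{4\varepsilon^2(1-q)}\ge\frac{\Phi(p,q,r)}{16\varepsilon^2}.$$
This also proves the claim. ∎

#### 3.2.3 Trimming

The trimmed mean fails to be concave at only one point, so the second part of Theorem 3.9 does not cover it. We handle it by placing the reward and the penalty on the same interval.

**Theorem 3.10.** *Suppose that $g$ is constant on $[x-h,x]$ and linear with slope $a>0$ on $[x,x+2h]$, where $h>0$ and both intervals lie in $[0,1]$. Then $n_g(\varepsilon)=\Omega(\varepsilon^{-4})$.*

*Proof.* Let $d=\lfloor(ah/(20000\varepsilon))^2\rfloor$, with $\varepsilon$ small enough that $d\ge256$. An outcome is $z=(u,i,s)$, with $u$ and $i$ uniform and $u$ independent of $(i,s)$. Under $\mathcal D_0$, the sign $s$ is uniform given $i$. Under $\mathcal D_\theta$, we have $s\theta_i>0$ with probability $1/2-\sigma$ given $i$. By Lemma A.1, $\mathrm{KL}(\mathcal D_\theta\|\mathcal D_0)\le4/d$.

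Let $H=(x-h(1-2\sigma),\,x+h(1+2\sigma)]$, and cut $(0,1]$ at its endpoints. With $A=\{v\in V:sv_i>0\}$, define
$$\ell(w;z)=b(u)+\mathbf 1\{u\in H\}\,Y_w,\qquad Y_w=\frac{\sigma+sw_i+\pi_A(w)}{10}\in[0,1/5].$$
This loss is convex and $1/2$-Lipschitz. By (4),
$$R_{\mathcal D_\theta}(w)=\text{const}+2ah\int_0^{1/5}\Big[\Pr(Y_w>t)-\Big(\frac12-\sigma\Big)\Big]_+dt .$$
The integral vanishes at $w=\theta$, because $Y_\theta=0$ whenever $s\theta_i<0$. Now let $v=v(w)\ne\theta$.

*Case 1: $\kappa(w)\le1/8$.* By Lemma 3.6, $Y_w\ge1/20$ whenever $sv_i>0$. This event has probability $1/2-\sigma\langle v,\theta\rangle\ge1/2-\sigma/2$. So the integral is at least $\sigma/40$.

*Case 2: $\kappa(w)>1/8$.* On at least $d/16$ coordinates, Lemma 3.6 gives $Y_w\ge\sigma/640$ for both signs. On every other coordinate, this inequality holds for at least one sign. Thus $\Pr(Y_w\ge\sigma/640)\ge1/2-\sigma+1/32$, and the integral is at least $\sigma/20480$.

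In both cases, the excess risk is at least $ah\sigma/10240>\varepsilon$. Lemma 3.7 now gives $n_g(\varepsilon)\ge d^2/128$. ∎

### 3.3 The Price of Coherence

For comparison, the argument of Soma and Yoshida (2020) extends directly to concave Lipschitz distortions. We record this extension and prove it in Appendix B.3.

**Lemma 3.11.** *If $g$ is concave and $L$-Lipschitz, then $n_g(\varepsilon)=O(L^2/\varepsilon^2)$. If $g$ is piecewise linear, then $n_g(\varepsilon)=\Omega(\varepsilon^{-2})$.*

**Theorem 3.12.** *A Lipschitz distortion satisfies $n_g(\varepsilon)=O(\varepsilon^{-2})$ if it is concave. Otherwise, $n_g(\varepsilon)$ is both $\Omega(\varepsilon^{-3})$ and $\tilde O(\varepsilon^{-4})$. If $g$ is piecewise linear with finitely many pieces, then*
$$n_g(\varepsilon)=\begin{cases}\Theta(\varepsilon^{-2})&\text{if $g$ is concave,}\\ \tilde\Theta(\varepsilon^{-4})&\text{if some flat piece is followed by an increasing piece,}\\ \tilde\Theta(\varepsilon^{-3})&\text{otherwise.}\end{cases}$$

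*Proof.* The concave case is Lemma 3.11. The other upper bounds follow from Theorem 3.2 and the first two parts of Lemma 2.2. The lower bounds are Theorem 3.9(1) and Theorem 3.10. ∎

Noninteger exponents also occur. Tversky and Kahneman (1992) fitted the distortion
$$g(x)=\frac{x^\beta}{(x^\beta+(1-x)^\beta)^{1/\beta}}$$
with $\beta=0.69$ for losses. It is differentiable and nonconcave, and it satisfies the hypothesis of Lemma 2.2(3). Theorems 3.2 and 3.9 give $n_g(\varepsilon)=\tilde\Theta(\varepsilon^{-2-1/\beta})$, an exponent of about $3.45$.

## 4 Nonconvex Loss

We now assume only that $\ell(\cdot\,;z)$ is Lipschitz and *quasiconvex*, meaning that its sublevel sets are convex. This covers every nondecreasing Lipschitz function of a convex Lipschitz loss. Examples are clipped, ramp, and sigmoid losses, and convex losses passed through an S-shaped Lipschitz disutility. Let $n_g^{\mathrm{qc}}(\varepsilon)$ be the sample complexity of Definition 2.1 for this class.

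**Theorem 4.1.** *With a modified step $T_\gamma$, Theorem 3.2 holds for quasiconvex losses. Conversely, every distortion $g$ satisfies $n_g^{\mathrm{qc}}(\varepsilon)=\Omega(\varepsilon^{-3})$, and there is $c>0$ such that, for all $\varepsilon<c$,*
$$n_g^{\mathrm{qc}}(c\varepsilon)\ge\frac{c\,M_g(\varepsilon)}{\varepsilon^2\log(1/\varepsilon)}.$$

*Proof.* For the upper bound, let $T_\gamma(w,z)$ be the projection of $w$ onto the closed convex set
$$Q=\{y\in K:\ell(y;z)\le\ell(w;z)-\gamma\},$$
and let $T_\gamma(w,z)=w$ if $Q$ is empty. This step does not depend on the target $\bar w$.

Whenever Algorithm 1 takes a step, $\bar w\in Q$, and Lipschitz continuity places $w$ at distance at least $\gamma/G$ from $Q$. The inequality
$$\|\operatorname{proj}_Q(w)-\bar w\|^2\le\|w-\bar w\|^2-\|w-\operatorname{proj}_Q(w)\|^2$$
therefore gives (2). The proof of Theorem 3.2 used convexity only through (2).

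For the lower bounds, replace $sw_i$ by $\min\{sw_i,0\}$ in (5). Since $I$ and $H$ are disjoint, each $\ell(\cdot\,;z)$ is either convex or a clipped linear function, and hence quasiconvex. Formula (6) now holds with $\psi(y)=g(x+y)$. If dents are defined through this $\psi$, the proof of Lemma 3.8 is otherwise unchanged.

Every distortion has arbitrarily short dents of this kind around both $\max g^{-1}(1/3)$ and $\max g^{-1}(2/3)$. So the proofs of both parts of Theorem 3.9 apply to every $g$. ∎

For CVaR, Theorem 4.1 and Lemma 2.2 give, with high probability,
$$\mathrm{CVaR}_{\mathcal D}(\hat w)-\min_{w\in K}\mathrm{CVaR}_{\mathcal D}(w)=\tilde O\bigg(\Big(\frac{B^2}{\alpha n}\Big)^{1/3}\bigg)$$
when the input is an empirical minimizer. The exponent $1/3$ is optimal for every fixed $\alpha\in(0,1]$, including the case of the mean.

Soma and Yoshida (2020) considered a different nonconvex class, the smooth losses. Their $O(n^{-1/6})$ bound controls the gap between an auxiliary objective and the CVaR of the returned point. The bound above compares the returned point with the global optimum.

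## 5 Conclusions

Every continuous distortion risk of a convex or quasiconvex Lipschitz loss can be minimized from a number of samples that does not depend on the dimension. For quasiconvex losses, this number is $M_g(\varepsilon)/\varepsilon^2$, up to logarithms and a rescaling of $\varepsilon$. For convex losses, the same formula holds for all differentiable or piecewise linear nonconcave distortions. Among Lipschitz distortions, coherence is equivalent to the rate $n^{-1/2}$.

Some questions remain. For convex losses, we have not determined the exact rate of every nonconcave distortion that is concave on both sides of a single point. Theorem 3.2 and the $\Omega(\varepsilon^{-3})$ lower bound do apply to these. It would also be useful to remove the logarithmic factors and to find conditions under which a good input to Algorithm 2 can be computed in polynomial time.

## References

- S. Agmon. The relaxation method for linear inequalities. *Canadian Journal of Mathematics*, 1954.
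- P. Artzner, F. Delbaen, J.-M. Eber, and D. Heath. Coherent measures of risk. *Mathematical Finance*, 1999.
- P. Bartlett, O. Bousquet, and S. Mendelson. Local Rademacher complexities. *Annals of Statistics*, 2005.
- M. Boedihardjo. Sharp bounds for max-sliced Wasserstein distances. arXiv preprint, 2024.
- T. Burla and R. Livni. All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. arXiv:2602.08350, 2026.
- D. Carmon, R. Livni, and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398, 2023.
- R. Cont, R. Deguest, and G. Scandolo. Robustness and sensitivity analysis of risk measurement procedures. *Quantitative Finance*, 2010.
- O. David, S. Moran, and A. Yehudayoff. Supervised learning through the lens of compression. *NeurIPS*, 2016.
- D. Denneberg. *Non-Additive Measure and Integral*. Kluwer, 1994.
- R. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1967.
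- V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.
- T. Graepel, R. Herbrich, and J. Shawe-Taylor. PAC-Bayesian compression bounds on the prediction error of learning algorithms for classification. *Machine Learning*, 2005.
- J. Khim, L. Leqi, A. Prasad, and P. Ravikumar. Uniform convergence of rank-weighted learning. *ICML*, 2020.
- F. Lauer. Margin theory for the scenario-based approach to robust optimization in high dimension. arXiv:2303.03891, 2023.
- J. Lee, S. Park, and J. Shin. Learning bounds for risk-sensitive learning. *NeurIPS*, 2020.
- L. Leqi, A. Huang, Z. Lipton, and K. Azizzadenesheli. Supervised learning with general risk functionals. *ICML*, 2022.
- L. Leqi, A. Prasad, and P. Ravikumar. On human-aligned risk minimization. *NeurIPS*, 2019.
- D. Levy, Y. Carmon, J. Duchi, and A. Sidford. Large-scale methods for distributionally robust optimization. *NeurIPS*, 2020.
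- N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, 1986.
- R. Mehta, V. Roulet, K. Pillutla, L. Liu, and Z. Harchaoui. Stochastic optimization for spectral risk measures. *AISTATS*, 2023.
- A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.
- R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2000.
- P. Rousseeuw. Least median of squares regression. *Journal of the American Statistical Association*, 1984.
- S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Stochastic convex optimization. *COLT*, 2009.
- T. Soma and Y. Yoshida. Statistical learning with conditional value at risk. arXiv:2002.05826, 2020.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- A. Tversky and D. Kahneman. Advances in prospect theory: Cumulative representation of uncertainty. *Journal of Risk and Uncertainty*, 1992.
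- M. Yaari. The dual theory of choice under risk. *Econometrica*, 1987.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Basic Facts

The divergence comparisons and Fano's inequality below are standard; see Tsybakov (2009, Chapter 2).

**Lemma A.1.** *For $a\in[0,1]$ and $b\in(0,1)$,*
$$\mathsf h(a,b)^2\le\mathrm{kl}(a\|b)\le\frac{(a-b)^2}{b(1-b)}.$$
*Consequently, by the Chernoff bound, the mean $\hat b$ of $n$ independent Bernoulli variables with parameter $b\in[0,1]$ satisfies $\Pr(\mathsf h(\hat b,b)\ge x)\le2\exp(-nx^2)$.*

**Lemma A.2 (Fano).** *Let $\theta$ be uniform on a finite set $V$, and let $S\sim\mathcal D_\theta^n$. For any distribution $\mathcal D_0$, any estimator based on $S$ equals $\theta$ with probability at most*
$$\frac{n\max_\theta\mathrm{KL}(\mathcal D_\theta\|\mathcal D_0)+\log2}{\log|V|}.$$

## B Omitted Proofs

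### B.1 Proof of Lemma 2.2

(1) Divide $[0,1]$ into $\lfloor1/\varepsilon\rfloor$ intervals, each with increase at least $\varepsilon$. The shortest one, $[q,r]$, gives $\Phi(q,q,r)\ge1/(2\varepsilon)$. The upper bounds follow from $\Phi\le(r-q)^{-2}$, together with uniform continuity or with $r-q\ge\varepsilon/L$.

(2) Lowering $r$ to the first point where $g=1$ does not decrease $\Phi$. So we may assume $g(r)-g(p)\ge a(r-p)$. Then $\Phi\le L^2/(a^2(r-p))$, and $r-p\ge r-q\ge\varepsilon/L$.

(3) The average slope of $g$ on any interval $[x,y]$ is $\Theta(\min\{y,1-x\}^{\beta-1})$. The lower estimate holds pointwise. The upper estimate follows from $(y^\beta-x^\beta)/(y-x)\le y^{\beta-1}$ and its mirror image.

Let $v=\min\{r-p,1-q\}$ and $\omega=\min\{r,1-q\}$. Both are at least $r-q$. Since $1-r+v\le2(1-q)$, the slope estimate gives
$$\frac{g(r)-g(q)}{r-q}=O(\omega^{\beta-1}),\qquad g(r)-g(p)\ge g(r)-g(r-v)=\Omega(v\,\omega^{\beta-1}).$$
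Hence $\Phi=O(1/v)=O(1/(r-q))$. Also $\varepsilon\le g(r)-g(q)=O((r-q)^\beta)$, so $\Phi=O(\varepsilon^{-1/\beta})$. The triple $(0,0,g^{-1}(\varepsilon))$ gives the matching lower bound. ∎

### B.2 Proof of Lemma 3.3

Let $N_j=B^2/\gamma_j^2\ge1$. A set in $\mathcal E_j$ is described by its type, at most two index sequences of length at most $N_j$, and at most two thresholds. Because $\bar\ell$ takes values in a grid, only $1/\gamma+2\le n+1$ thresholds need to be considered. So there are at most $3(n+1)^{2N_j+2}$ descriptions.

Fix a description, and let $E$ be the corresponding set. It depends on at most $2N_j$ examples. Replace these examples by independent copies to form a sample $S'$. Then $S'$ is an i.i.d. sample independent of $E$. Moreover, $|P_S(E)-P_{S'}(E)|\le2N_j/n$, so
$$\mathsf h(P_S(E),P_{S'}(E))\le\sqrt{2N_j/n}.$$
By Lemma A.1, $\mathsf h(P_{S'}(E),P(E))\le x_j$ except with probability $2\exp(-nx_j^2)$.

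Take $nx_j^2=(2N_j+4)\log(n+1)+\log(1/\delta)$. Since $6(J+1)\le(n+1)^2$, the total failure probability over all descriptions and all $j$ is at most $\delta$. Finally, $x_j+\sqrt{2N_j/n}\le\eta/\gamma_j$ for a large enough universal $C_0$. ∎

### B.3 Proof of Lemma 3.11

Let $g$ be concave and Lipschitz. We may take $L=g'(0+)$. Let $\mu$ be the measure on $(0,1]$ with $\mu((x,1])=g'(x+)$ for $x\in[0,1)$. It has total mass $L$, and $g(x)=\int\min\{x,\alpha\}\,\mu(d\alpha)$.

Applying the formula of Rockafellar and Uryasev (2000) at each level $\alpha$ gives $R_{\mathcal D}(w)=\min_\tau\mathbb E_z f(w,\tau;z)$, where
$$f(w,\tau;z)=\int\Big(\alpha\,\tau(\alpha)+[\ell(w;z)-\tau(\alpha)]_+\Big)\,\mu(d\alpha)$$
and $\tau$ ranges over the $[0,1]$-valued functions in the Hilbert space $L^2(\mu/L)$.

Rescale $K$ so that $G=1$ and $D\le1$. Then $f$ is jointly convex and $\sqrt2L$-Lipschitz on a set of diameter at most $\sqrt2$. Online gradient descent therefore has regret at most $2L\sqrt n$ (Zinkevich, 2003).

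Each iterate $(w_i,\tau_i)$ is independent of $z_i$, so $\mathbb Ef(w_i,\tau_i;z_i)\ge\mathbb ER_{\mathcal D}(w_i)$. Since $R_{\mathcal D}$ is convex, the averaged iterate has expected excess risk at most $2L/\sqrt n$. Markov's inequality gives the first claim.

For the second claim, choose an interval $H$ on which $g$ is linear with slope $a>0$. Let $K=[-1,1]$ and
$$\ell(w;u,s)=b(u)+\mathbf 1\{u\in H\}\,\frac{1+sw}{10},$$
where $s$ is an independent sign with mean $\xi$ or $-\xi$. By (4), the risk is a constant plus $a|H|\,w\,\mathbb E[s]/10$. With $\xi=20\varepsilon/(a|H|)$, any $\varepsilon$-optimal $w$ reveals the sign of $\mathbb E[s]$. By Lemma A.1 and Pinsker's inequality, this requires $\Omega(\xi^{-2})=\Omega(\varepsilon^{-2})$ samples. ∎
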